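\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\newcommand{\rl}{\mathbb{R}}
\newcommand{\flatten}{\mathit{Flatten}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\aff}{\mathrm{aff}}

\begin{document}
\title{Flattening Overlapping Clusters with\\ Split and Merge Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study interactive clustering, in which a teacher corrects a proposed partition of $m$ points with split and merge requests. We first show that flattening an online predictor into a partition is optimal: for every family of targets, the number of requests needed is within a factor $6$ of a Littlestone dimension. We then compose flattening with a multiplicative update. This recovers $k$ clusters from any $N$ candidates with $O(k\log N)$ requests in time linear in $N$, where earlier generic algorithms search $N^k$ tuples. Finally, we address the exponential dependence on the dimension $d$ in known algorithms. It can be removed from the number of requests: for fixed $d$ we attain the optimal $\Theta(kd\log m)$ for boxes and $\Theta(kd\log k)$ for hyperplanes in polynomial time. Under standard cryptographic assumptions it cannot also be removed from the running time, which must be superpolynomial for conjunctions and boxes and exponential for hyperplanes.
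\end{abstract}

\section{Introduction}

A user who cannot describe the clustering they want can often still criticize a proposed one. In the \textbf{interactive clustering} model of Balcan and Blum \cite{bb}, an algorithm proposes partitions of $m$ points, and a teacher asks for one block to be split or for two blocks to be merged. The only assumption is that each of the $k$ target clusters belongs to a known class.

For a class of size $N$, Balcan and Blum showed that $O(k^3\log N)$ requests suffice, and Awasthi and Bosagh Zadeh \cite{az} improved this to $O(k\log N)$. These algorithms, like the noise tolerant one of \cite{ek}, work with all of the possible targets, of which there may be about $N^k$. The known algorithms that avoid this search are tailored to one class, and for several basic classes they pay in requests. They use $O(d^{k-1})$ requests for conjunctions on $\{0,1\}^d$ \cite{bb}, $O((kd\log m)^d)$ for axis-parallel boxes in $\rl^d$ \cite{az}, and $k^{O(d)}$ for hyperplanes in $\rl^d$ \cite{lr}. These papers leave open whether such exponential costs are necessary. Lelkes and Reyzin \cite{lr} prove cryptographic lower bounds, but for classes such as formulas and automata, where even one concept is hard to learn from labels.

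In this paper we approach the question through an idea of Shiebler \cite{shiebler}. His \textbf{flattening} procedure takes clusters that may overlap arbitrarily, weights each one using a measure on hyperparameters, and selects a non-overlapping collection. Supervision then enters through Bayesian updates of the measure. We keep this design, but we let a hyperparameter describe one cluster instead of a whole partition, and we replace his integer program with a local search. Our contributions are:
\begin{itemize}
\item We characterize the number of requests needed for every family of targets, up to a factor $6$.
\item We give a generic algorithm that uses $O(k\log N)$ requests and time $N\cdot\poly(m)$. It extends to invalid requests and to outliers.
\item We cluster boxes and hyperplanes with an optimal number of requests, in time that is exponential only in $d$.
\item We prove, under cryptographic assumptions, that conjunctions, boxes and hyperplanes have no algorithm that is polynomial in both requests and time.
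\end{itemize}

\section{Interactive Clustering}

Throughout, $X$ is a known set of $m\ge2$ points and the \textbf{target} is an unknown partition of $X$ into clusters. Logarithms are in base $2$. When the points have coordinates these are rational, and $\poly(m)$ also hides a polynomial in their total length.

\begin{definition}
A nonempty set $h\subseteq X$ is \textbf{pure} if it lies inside one target cluster. In each round the algorithm proposes a partition of $X$ into blocks. Unless this is the target, the teacher returns a \textbf{request} of its choice: either $\mathrm{split}(B)$ for an impure block $B$, or $\mathrm{merge}(B,B')$ for distinct blocks whose union is pure.
\end{definition}
A valid request exists exactly when the proposal differs from the target. The teacher does not say how a block should be split.

\begin{definition}
An algorithm \textbf{clusters} a family $V$ of partitions with $Q$ requests if, for every target in $V$ and every teacher, it proposes the target after at most $Q$ requests with probability at least $2/3$. We write $Q(V)$ for the least such $Q$.
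\end{definition}
To cluster a concept class is to cluster the family of partitions of $X$ into at most $k$ sets of the form $c\cap X$, with $c$ in the class. Starting from singletons and obeying each merge always succeeds within $m-1$ requests. For a class in dimension $d$, we call an algorithm \textbf{efficient} if it uses $\poly(k,d,\log m)$ requests and polynomial time. All of our algorithms are deterministic, and all of our lower bounds allow randomization.

\begin{definition}
A \textbf{predictor} is a function $\pi$ from nonempty subsets of $X$ to $\{0,1\}$, where $1$ stands for ``pure''. Its \textbf{flattening} $\flatten(\pi)$ is obtained by starting from singletons and, as long as two blocks satisfy $\pi(B\cup B')=1$, replacing the first such pair by its union.
\end{definition}
At most $2m-1$ blocks ever appear, so flattening takes $O(m^2)$ evaluations of $\pi$. When $\pi$ is the majority vote of the targets that are still possible, this is close to the algorithm of \cite{az}. We will identify $\mathrm{split}(B)$ with the labeled set $(B,0)$ and $\mathrm{merge}(B,B')$ with $(B\cup B',1)$.

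\begin{proposition}\label{flatten}
Every valid request $(h,y)$ on $\flatten(\pi)$ has $\pi(h)\neq y$, and $y=1$ exactly when $h$ is pure.
\end{proposition}
\begin{proof}
An impure block is not a singleton, so it was created by a union and has $\pi=1$. The union of two final blocks has $\pi=0$ because the procedure stopped. The second claim is the definition of a valid request. \qed
\end{proof}

Any online learner for purity therefore gives a clustering algorithm whose number of requests is at most its number of mistakes. We now show that nothing does much better.

\begin{definition}
The \textbf{purity dimension} $L(V)$ is the largest depth of a complete binary tree, with nonempty subsets of $X$ at its internal nodes, that has the following property. For every path from the root to a leaf there is a target in $V$ under which the pure sets on the path are exactly those at which the path takes branch $1$.
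\end{definition}
This is the Littlestone dimension \cite{littlestone} of the purity predicates of the members of $V$.

\begin{proposition}\label{dimension}
For every family $V$ we have $L(V)/6\le Q(V)\le L(V)$.
\end{proposition}
\begin{proof}
Write $L=L(V)$ and $Q=Q(V)$. A class of Littlestone dimension $L$ has a deterministic online learner that makes at most $L$ mistakes on every sequence labeled by a member of the class \cite{littlestone}. Flattening its predictor gives $Q\le L$ by Proposition \ref{flatten}.

For the converse, fix a tree of depth $L$. For each path $y\in\{0,1\}^L$ fix a target that realizes it, and define a teacher that moves a pointer down the path. At a node $h$, say that the current proposal guesses $1$ if $h$ lies inside one block, and $0$ otherwise. The teacher advances while the guess agrees with $y$. At a disagreement it issues the following request and then advances one step.
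\begin{itemize}
\item If the guess is $1$ and $h$ is impure, it splits the block that contains $h$.
\item If the guess is $0$ and $h$ is pure, let $B,B'$ be the first two blocks that meet $h$. If both are pure then so is their union. Hence one of $\mathrm{split}(B)$, $\mathrm{split}(B')$ and $\mathrm{merge}(B,B')$ is valid, and the teacher issues the first valid one.
\end{itemize}
Once the pointer reaches a leaf, the teacher issues arbitrary valid requests.

By averaging, some fixing of the algorithm's random bits succeeds within $Q$ requests on at least $\frac23 2^L$ paths. With these bits fixed, we can reconstruct $y$ by simulation from the depths at which disagreements occur and one of three symbols for each disagreement. Therefore:
\begin{gather*}
\tfrac23\,2^L\le\sum_{j\le Q}\binom Lj3^j\le\sum_{j=0}^L\binom Lj3^j\,12^{Q-j}=12^Q(5/4)^L.
\end{gather*}
This gives $L<5.3Q+0.9$, and so $L\le6Q$ because $L$ is an integer. \qed
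\end{proof}
Paying a constant factor to branch over a few possible answers is a familiar device in online learning \cite{al}. We will also use that purity dimension adds up: if targets can be chosen independently on disjoint parts of $X$, then the trees for the parts can be stacked.

\subsection{The Interactive Flattening Algorithm}

The learner in Proposition \ref{dimension} need not be fast. To obtain a fast one, take a finite set $O$ of hyperparameters and a \textbf{candidate} $c_a\subseteq X$ for each $a\in O$. Candidates may overlap, and they may change between rounds. A measure $\mu$ on $O$ defines a weight and a predictor:
\begin{gather*}
W_\mu(h)=\mu\{a\ |\ h\subseteq c_a\},\qquad \pi_\mu(h)=1\iff W_\mu(h)\ge1.
\end{gather*}
Given $(h,y)$ with $\pi_\mu(h)\ne y$, an \textbf{update} changes $\mu(a)$ for each $a$ with $h\subseteq c_a$. It doubles $\mu(a)$ if $y=1$ and halves it if $y=0$. This is Littlestone's Winnow rule \cite{littlestone}. It takes the place of the Bayesian update in \cite{shiebler}, and we do not normalize because $k$ hyperparameters are correct at once.

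\medskip
\begin{algorithmic}[1]
\Procedure{InteractiveFlattening}{$X,(c_a)_{a\in O},\mu_0$}
\State Set $\mu$ to the probability measure $\mu_0$
\State Propose $\flatten(\pi_\mu)$
\While{the teacher returns a request $(h,y)$}
\State Update $\mu$ with $(h,y)$
\State Propose $\flatten(\pi_\mu)$
\EndWhile
\EndProcedure
\end{algorithmic}
\medskip

The next bound is the usual analysis of Winnow. Disjointness of the clusters keeps the cost of an error independent of $k$.

\begin{proposition}\label{update}
Consider a sequence of updates and $a_1,\dots,a_k\in O$ such that, in each update $(h,y)$, the number of indices $i$ with $h\subseteq c_{a_i}$ is at most $1$. Call the update \textbf{clean} if this number equals $y$. If at most $E$ updates are not clean, then the number of updates is at most:
\begin{gather*}
3\sum_{i=1}^k\log\frac{2}{\mu_0(a_i)}+3E+2.
\end{gather*}
\end{proposition}
\begin{proof}
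Let $n_y$ count the updates with label $y$. The total mass starts at $1$. It grows by less than $1$ when $y=1$ and falls by at least $1/2$ when $y=0$. Hence $n_0\le2n_1+2$.

A mass $\mu(a)$ is doubled only when it is below $1$, so $\Phi=\sum_i\log\mu(a_i)$ never exceeds $k$. A clean update with $y=1$ raises $\Phi$ by $1$, an unclean update with $y=0$ lowers it by $1$, and the other updates leave it unchanged. Hence $n_1-E\le k-\sum_i\log\mu_0(a_i)$. The number of updates is $n_0+n_1\le3n_1+2$. \qed
\end{proof}

\begin{proposition}\label{generic}
Suppose the target consists of $k$ sets from a given list of $N$ subsets of $X$. Then Interactive Flattening finds it with at most $3k\log(2N)+2$ requests in time $N\cdot\poly(m)$, without knowing $k$. If the teacher may also issue $E$ invalid requests, the bound on requests grows by $3E$.
\end{proposition}
\begin{proof}
Use the list as candidates, with $\mu_0$ uniform, and let $a_1,\dots,a_k$ index the target clusters. These are disjoint and every valid request is clean, so Propositions \ref{flatten} and \ref{update} apply. An invalid request still has $\pi_\mu(h)\ne y$ unless it splits a singleton, in which case we ignore it. Each round evaluates $O(m^2)$ sums of $N$ terms. Since $k\le m$ and $\log N\le m$, a valid teacher leads to $\poly(m)$ rounds and to numbers with $\poly(m)$ bits. \qed
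\end{proof}

Note that the algorithm never has to find $k$ candidates that partition $X$, which is the NP-hard exact cover problem. Table \ref{comparison} compares Proposition \ref{generic} and the results below with earlier work.

\begin{table}
\centering
\small
\begin{tabular}{|l|l|l|l|}
\hline
Class & Earlier requests & Our requests & Our time$/\poly(m)$\\
\hline\hline
Any $N$ sets & $O(k\log N)$, time $N^{O(k)}$ \cite{az} & $O(k\log N)$ & $N$\\
\hline
Boxes & $O((kd\log m)^d)$ \cite{az} & $\Theta(kd\log m)$ & $(kd\log m)^{O(d)}$\\
\hline
Hyperplanes & $k^{O(d)}$ \cite{lr} & $\Theta(kd\log k)$ & $k^{O(d)}$\\
\hline
Conjunctions & $O(d^{k-1})$ \cite{bb} & $\Theta(kd)$ & $3^d$\\
 & & $d^{O(d^{1/3}\log k)}$ & $d^{O(d^{1/3}\log k)}$\\
\hline
\end{tabular}
\medskip
\caption{For the three named classes we list the earlier algorithms that avoid a search over all targets. The lower bounds hold for $m\ge(kd)^2$, for $8\le k\le2^d$, and for $2\le k\le2^{d/2}$ respectively.}
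\label{comparison}
\end{table}

\subsection{Flattening Boxes, Hyperplanes and Conjunctions}

In this section $k,d\ge2$ and all implied constants are absolute. We begin with boxes, where we compute weights with the virtual weight technique of Maass and Warmuth \cite{mw}.

\begin{proposition}\label{boxes}
Axis-parallel boxes in $\rl^d$ can be clustered with $O(kd\log m)$ requests in time $(kd\log m)^{O(d)}\poly(m)$. If $m\ge(kd)^2$, then some set of at most $m$ points requires $\Omega(kd\log m)$ requests.
\end{proposition}
\begin{proof}
Replace coordinates by their ranks. Let $O=\{1,\dots,m\}^{2d}$ list the lower and upper endpoints of a box, with $\mu_0$ uniform. Proposition \ref{update} bounds the number of requests by $3k(1+2d\log m)+2$. The condition $h\subseteq c_a$ compares each of the $2d$ coordinates of $a$ with one threshold. After $t$ updates, the earlier sets and a new set $h$ therefore cut $O$ into at most $(t+2)^{2d}$ product cells. On each cell both $\mu(a)$ and the condition $h\subseteq c_a$ are constant. Summing over the cells computes $W_\mu(h)$ within the stated time.

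For the lower bound, group the coordinates into $\lfloor d/2\rfloor$ pairs $(x_j,y_j)$. For $1\le t\le M$ let $p_{j,t}$ have $(x_j,y_j)=(t,M+1-t)$ and all other coordinates zero. Given $\theta_j\in\{1,\dots,M\}$, consider the boxes:
\begin{gather*}
\{p\in[0,M]^d\ |\ x_j\le\theta_j\text{ for all }j\},\qquad
\{p\in[0,M]^d\ |\ y_j\le M-\theta_j\text{ for all }j\}.
\end{gather*}
The point $p_{j,t}$ lies in the first exactly when $t\le\theta_j$, and in the second exactly when $t>\theta_j$. So the boxes partition the points, and $\{p_{j,1},p_{j,t}\}$ is pure exactly when $t\le\theta_j$. Binary search for each $\theta_j$ in each of $\lfloor k/2\rfloor$ distant copies gives $L\ge\lfloor k/2\rfloor\lfloor d/2\rfloor\lfloor\log M\rfloor$. Take $M=\lfloor4m/(kd)\rfloor\ge\sqrt m$ and apply Proposition \ref{dimension}. \qed
\end{proof}

Boxes cut out at most $m^{2d}$ subsets of $X$, so the order $k\log N$ in Proposition \ref{generic} cannot be improved in general.

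For hyperplanes we can remove the dependence on $m$. A hyperparameter will record when a cluster grows, as with the experts of Ben-David, P\'al and Shalev-Shwartz \cite{bpss}. The matching lower bound groups the columns of a binary matrix by their patterns, as in Lupanov's decomposition \cite{lupanov}.

\begin{proposition}\label{hyperplanes}
Hyperplanes in $\rl^d$ can be clustered with $O(kd\log k)$ requests in time $k^{O(d)}\poly(m)$. If $k\ge8$, then some point set requires $\Omega(kd\min\{d,\log k\})$ requests.
\end{proposition}
\begin{proof}
Set $\lambda=\lceil\log(2k)\rceil$ and $T=32kd\lambda$. Let $O$ consist of the subsets $I\subseteq\{1,\dots,T\}$ with $|I|\le d$, with $\mu_0$ uniform. Then $|O|\le(eT/d)^d=k^{O(d)}$. Write $h_s$ for the set in the $s$th request and $\aff$ for the affine hull, with $\aff(\varnothing)=\varnothing$. In round $t$ we use the candidates:
\begin{gather*}
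c_I=\begin{cases}X&t\in I\\ X\cap\aff\left(\bigcup_{s\in I,\,s<t}h_s\right)&\text{else.}\end{cases}
\end{gather*}
Each round takes time $k^{O(d)}\poly(m)$.

Suppose a run receives $T$ requests. For a target cluster $X\cap H_i$, build $I_i$ in order of time: include $t$ when $h_t\subseteq H_i$ and $h_t$ is not inside the affine hull of the sets included so far. Each inclusion raises the dimension of this hull, which starts at $-1$ and never exceeds $d-1$. Hence $I_i\in O$.

In every round, $h_t\subseteq c_{I_i}$ exactly when $h_t\subseteq H_i$. Indeed, both hold if $t\in I_i$. If $t\notin I_i$, then the hull lies in $H_i$, and it contains $h_t$ whenever $H_i$ does. So all updates are clean, and Proposition \ref{update} gives:
\begin{gather*}
T\le3k+2+3kd\log(32ek\lambda)\le3k+2+3kd(6.5+2\lambda)<31kd\lambda.
\end{gather*}
This is a contradiction, so the algorithm stops before $T$ requests.

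For the lower bound, set:
\begin{gather*}
s=\lceil d/2\rceil,\qquad \ell=\min\{\lfloor d/2\rfloor,\lfloor\log(k/4)\rfloor\},\qquad n=s\lfloor k/4\rfloor.
\end{gather*}
Let $u_0,\dots,u_\ell,v_1,\dots,v_n$ be the standard basis of $\rl^{\ell+1+n}$ and consider the points $u_r+v_j$. Take a nonempty set $R$ of row indices $r$ and a nonempty set $J$ of at most $s$ column indices $j$. The points indexed by $R\times J$ have an affine hull of dimension at most $|R|+|J|-2\le d-1$. This hull contains no other point, since any other point has a nonzero coordinate outside those of $R$ and $J$.

A generic linear map to $\rl^d$ is injective on each of any finitely many affine subspaces of dimension at most $d$. We can therefore map the points injectively to a set $X\subset\rl^d$ in which each of these hulls still contains no other point. A generic hyperplane through such a hull then meets $X$ exactly in the points indexed by $R\times J$.

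Now choose for each column $j$ any pattern $R_j\subseteq\{0,\dots,\ell\}$ that contains $0$. Group the columns by pattern, and cut each group into as few sets $J$ of size at most $s$ as possible. This gives at most $2^\ell+n/s\le k/2$ sets. For each such $J$ with pattern $R$, take $R\times J$ and, if it is nonempty, $R^c\times J$ as clusters. This is a valid target, and the pair indexed by $(0,j)$ and $(r,j)$ is pure exactly when $r\in R_j$. These $\ell n$ pairs can be labeled arbitrarily, so $L\ge\ell n$ and Proposition \ref{dimension} applies. \qed
\end{proof}

\begin{proposition}\label{conjunctions}
Conjunctions on $\{0,1\}^d$ can be clustered with $O(kd)$ requests in time $3^d\poly(m)$, and $\Omega(kd)$ requests are necessary if $d\ge4$ and $k\le2^{d/2}$. They can also be clustered with $D=d^{O(d^{1/3}\log k)}$ requests in time $D\cdot\poly(m)$.
\end{proposition}
\begin{proof}
The first claim is Proposition \ref{generic}. For the lower bound, use $\lfloor d/2\rfloor$ coordinates to name $\lfloor k/2\rfloor$ groups, and let each group consist of the unit vectors on the other $\lceil d/2\rceil$ coordinates. Every nonempty subset of a group is cut out by a conjunction, so each group can be divided into two clusters arbitrarily. Pairing the first point of each group with the others gives $L\ge\lfloor k/2\rfloor(\lceil d/2\rceil-1)$.

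For the last claim, map $h$ to the vector in $\{0,1\}^{2d}$ that lists the literals true on all of $h$. Purity is a $k$-term DNF of this vector. Such a DNF is the sign of a polynomial of degree $O(d^{1/3}\log k)$ \cite{ks}, and halfspaces on $\{0,1\}^n$ can be learned online with $\poly(n)$ mistakes and time \cite{mt}. We run this learner on the monomials and flatten its predictor. \qed
\end{proof}

\subsection{Flattening with Outliers}

Real targets rarely fit a class exactly. One misplaced point can make many requests unclean, so Proposition \ref{generic} does not apply directly. We can repair this by limiting how often any point appears in a request.

\begin{proposition}\label{outliers}
Suppose $k$ sets from a given list of $N$ sets partition $X$, and that this partition agrees with the target once some $t$ points are deleted. Then the target can be found exactly with $O(k\log(2N)+t\log m)$ requests in time $N\cdot\poly(m)$, without knowing $k$ or $t$.
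\end{proposition}
\begin{proof}
We maintain a set of live points, initially $X$. Every other point is attached to a live point in its target cluster. Each live point has a score $v(x)$, initially $1/m$, and a counter, initially $0$. For a set $h$ of live points let $v(h)=\sum_{x\in h}v(x)$, and set $\pi(h)=1$ exactly when $W_\mu(h)\ge1$ and $v(h)<1$. Here $\mu$ starts uniform on the list.

We flatten $\pi$ on the live points and let attached points follow their live points. A union of blocks is pure exactly when its live part is pure. Each request therefore gives a correctly labeled set $(h,y)$ of live points with $\pi(h)\ne y$. We respond as follows.
\begin{itemize}
\item If $y=0$, we update $\mu$ and double the scores in $h$.
\item If $y=1$, we update $\mu$ when $W_\mu(h)<1$, and otherwise halve the scores in $h$. We then pick $x\in h$ with the least counter, increment its counter, and attach to $x$ all other points of $h$ together with the points attached to them.
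\end{itemize}
Since $|h|\ge2$, induction shows that a live point with counter $r$ represents at least $2^r$ points. So each point lies in at most $\log(2m)$ sets $h$ with $y=1$, and its score is halved at most that often. Scores stay below $2$, so each point lies in at most $2\log(2m)$ sets with $y=0$.

An update is clean if $h$ avoids the $t$ exceptional points. By Proposition \ref{update}, the number of updates of $\mu$ is therefore $U\le3k\log(2N)+9t\log(2m)+2$. The total live score starts at $1$. It rises only at the at most $U$ splits, by less than $1$ each time, and it falls by at least $1/2$ at each halving. So there are at most $2U+2$ halvings and at most $3U+2$ requests. The running time follows as in Proposition \ref{generic}. \qed
\end{proof}

\subsection{Limits on Efficient Clustering}

We now show that the running times above cannot be made polynomial in $d$. A single conjunction, box or hyperplane is easy to learn from its members, so we need a teacher whose requests do not reveal the clusters. We build one by doubling each point.

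\begin{definition}
Given distinct points $z_1,\dots,z_M$ with $M$ even, let $X$ consist of the $m=2M$ points $(z_i,0),(z_i,1)$, which we call the \textbf{twins} of $i$. A partition of $X$ \textbf{encodes} $b\in\{0,1\}^M$ if the twins of $i$ share a cluster exactly when $b_i=1$, and a twin of $i$ never shares a cluster with a twin of $j$ when $b_i\ne b_j$.
\end{definition}

\begin{proposition}\label{test}
Suppose an algorithm clusters a family $V$ on this set $X$ with $m/10$ requests in time $\tau$. Then there is a test that runs the algorithm once for at most $\tau$ steps, uses $\poly(m)$ further time, and behaves as follows. It accepts every $b$ that is encoded by a member of $V$ with probability at least $2/3$, and it accepts a uniformly random $b$ with probability at most $e^{-M/100}$.
\end{proposition}
\begin{proof}
The test performs $M/2$ trials. Each trial takes the first index $i$ whose bit has not been read and examines the current proposal. One of three cases holds.
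\begin{itemize}
\item A block contains a twin of $i$ and a twin of some $j\ne i$. For the first such block and index, read $b_j$ and $b_i$. If they differ, ask to split the block.
\item The twins of $i$ form a block by themselves. Read $b_i$. If $b_i=0$, ask to split the block.
\item Both twins of $i$ are singletons. Read $b_i$. If $b_i=1$, ask to merge them.
\end{itemize}
After a request the algorithm makes a new proposal, and otherwise the next trial uses the same proposal. A trial reads at most two bits, so an unread index always exists. The test rejects if the algorithm exceeds time $\tau$, fails to propose a partition, or receives more than $m/10=M/5$ requests. Otherwise it accepts.

If a member of $V$ encodes $b$, then every request is valid for that target. The trials are thus the beginning of an interaction with a legitimate teacher, and once the target is proposed no trial issues a request. So the test accepts with probability at least $2/3$.

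If $b$ is uniform, then $b_i$ is independent of everything read before it. Each trial therefore issues a request with conditional probability exactly $1/2$, whatever the algorithm does. By Hoeffding's inequality, $M/2$ such trials issue at most $M/5$ requests with probability at most $e^{-M/100}$. \qed
\end{proof}

We combine this test with two standard assumptions and one theorem.
\begin{itemize}
\item \textbf{Local pseudorandom generators} \cite{goldreich,dv}. For every $s>1$ there are $r$ and $P:\{0,1\}^r\to\{0,1\}$ with the following property. Choose a uniform $x\in\{0,1\}^n$ and $n^s$ uniform $r$-tuples $(j_1,\dots,j_r)$ of distinct indices. Given the tuples, no polynomial time algorithm distinguishes the bits $P(x_{j_1},\dots,x_{j_r})$ from uniform bits with advantage above $1/3$.
\item \textbf{Exponential hardness of learning with errors (LWE)} \cite{regev}. There are a modulus $16\le q\le\poly(n)$ and a distribution of integer noise $\xi$, with $|\xi|\le\lfloor q/8\rfloor$ except with probability $n^{-\omega(1)}$, that have the following property. For a uniform secret $w\in\mathbb{Z}_q^n$, no algorithm with running time $2^{o(n)}$ distinguishes polynomially many samples $(a,\langle a,w\rangle+\xi \bmod q)$, with $a$ uniform, from uniform samples with constant advantage.
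\item \textbf{Vadhan's theorem} \cite{vadhan}. A Boolean class is PAC learnable in polynomial time if, for some polynomial $M$, there is a polynomial time test with the following property. On any $M$ examples it accepts every labeling from the class with probability at least $2/3$, and it accepts uniformly random labels with probability at most $1/3$.
\end{itemize}
Our encoding of a local generator by conjunctions is that of Daniely and Vardi \cite{dv}. Cutting a modular inner product into integer levels follows Klivans and Sherstov \cite{ksh}.

\begin{proposition}\label{hardness}
Let the class be conjunctions, boxes or hyperplanes.
\begin{enumerate}
\item Assume local pseudorandom generators exist. For every integer $s\ge2$ there is a constant $k$ such that no polynomial time algorithm clusters the class on $m=\Theta(d^s)$ points with $m/10$ requests. In particular, no algorithm for the class is efficient.
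\item If the class has an efficient algorithm, then decision trees are PAC learnable in polynomial time under every distribution.
\item Assume LWE is exponentially hard. Then no algorithm clusters hyperplanes with $\poly(k,d,\log m)$ requests in time $2^{o(d)}\poly(k,m)$.
\end{enumerate}
\end{proposition}
\begin{proof}
On $\{0,1\}^d$ a conjunction is cut out by a box. After we append a coordinate $x_0$ that is zero on the data, it is also cut out by the hyperplane on which $x_0$ plus the number of violated literals is zero. It therefore suffices to prove the first two claims for conjunctions.

We append the binary expansion of $i$ to each $z_i$ to make the points distinct. Suppose $K$ conjunctions partition the $z_i$ and that $b$ is constant on each part. Keep the conjunctions with label $1$, and divide each conjunction with label $0$ in two using the twin coordinate. The result is a partition of $X$ into at most $2K$ conjunctions that encodes $b$.

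For the first claim, take $r$ and $P$ for the exponent $s$, and take $M=n^s$ tuples, dropping one if this is odd. Represent a tuple by the $rn$ bits $z^{(l,j)}$ that indicate whether $j_l=j$. For $\sigma\in\{0,1\}^r$, the tuples with $(x_{j_1},\dots,x_{j_r})=\sigma$ are exactly those that satisfy:
\begin{gather*}
\bigwedge_{l=1}^r\ \bigwedge_{\{j\ |\ x_j\ne\sigma_l\}}\neg z^{(l,j)}.
\end{gather*}
These $2^r$ conjunctions partition the points, and the output of the generator is $P(\sigma)$ on each. So $k=2^{r+1}$ and $d=\Theta(n)$, and Proposition \ref{test} would distinguish the output from uniform with advantage $2/3-o(1)$. An efficient algorithm uses $(kd\log m)^c$ requests for a fixed $c$, which is eventually below $m/10$ when $s>c$.

For the second claim, the leaves of a decision tree with $K$ leaves on $n$ variables partition any examples into at most $K$ conjunctions with constant labels. An efficient algorithm uses $\poly(K,n,\log M)\le M/5$ requests for a suitable $M=\poly(K,n)$. Proposition \ref{test} then supplies the test in Vadhan's theorem.

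For the third claim, let $\rho=\lfloor q/8\rfloor$ and draw $16M$ samples $(a,v)$. Give a sample label $0$ if $0\le v<\rho$ and label $1$ if $4\rho\le v<5\rho$, and discard it otherwise. Accept if fewer than $M$ samples remain. Otherwise apply Proposition \ref{test} to the first $M$ of them, with $z_i=(a_i,i)\in\mathbb{Z}^{n+1}$, $d=n+2$ and $k=2nq^2$. We take $M$ to be a polynomial in $n$ that is large enough for the algorithm's bound on requests to be at most $M/5$.

A uniform sample is kept with probability at least $1/8$, and its label is then uniform and independent of $a$. So we accept uniform samples with probability $e^{-\Omega(M)}$.

For LWE samples, with probability $1-o(1)$ we have $w\ne0$ and all noise terms are at most $\rho$ in absolute value. Then $\langle a_i,w\rangle$ lies modulo $q$ in $[-\rho,2\rho)$ if $b_i=0$ and in $[3\rho,6\rho)$ if $b_i=1$. These ranges are disjoint modulo $q$. Represent $a_i$ and $w$ with entries in $\{0,\dots,q-1\}$, so that $b_i$ is determined by the integer $j=\langle a_i,w\rangle\in[0,nq^2)$. Write $u$ for the twin coordinate. For a level $j$ with label $1$ we use the hyperplane $\langle a,w\rangle=j$. For a level with label $0$ we use the two hyperplanes:
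\begin{gather*}
2\langle a,w\rangle+u=2j,\qquad 2\langle a,w\rangle+u=2j+1.
\end{gather*}
These partition $X$ into at most $k$ clusters and encode $b$, so we accept with probability at least $2/3-o(1)$. The whole distinguisher runs in time $2^{o(n)}$, contradicting the assumption. \qed
\end{proof}

\section{Discussion and Next Steps}

Our bounds on requests are unconditional, while the bounds on running time in Proposition \ref{hardness} rest on cryptographic assumptions. For hyperplanes with $k$ a large enough polynomial in $d$, they place the cost of using polynomially many requests between $2^{\Omega(d)}$ and $2^{O(d\log d)}$. For conjunctions and boxes we have only excluded polynomial time, and the true growth rate remains open. So does the exact number of requests for hyperplanes when $k$ is much larger than $2^d$.

One drawback of flattening is that its proposals can have many more than $k$ blocks. Some classes force this \cite{bb}, and it would be useful to have a version of the purity dimension for proposals of bounded size. Another direction is to combine flattening with the local edits of Awasthi, Balcan and Voevodski \cite{abv}, so that each proposal stays close to the previous one.

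\begin{thebibliography}{99}
\bibitem{al} Auer, P., Long, P.M.: Structural results about on-line learning models with and without queries. Machine Learning \textbf{36} (1999)
\bibitem{abv} Awasthi, P., Balcan, M.F., Voevodski, K.: Local algorithms for interactive clustering. Journal of Machine Learning Research \textbf{18} (2017)
\bibitem{az} Awasthi, P., Bosagh Zadeh, R.: Supervised clustering. In: NIPS (2010)
\bibitem{bb} Balcan, M.F., Blum, A.: Clustering with interactive feedback. In: ALT (2008)
\bibitem{bpss} Ben-David, S., P\'al, D., Shalev-Shwartz, S.: Agnostic online learning. In: COLT (2009)
\bibitem{dv} Daniely, A., Vardi, G.: From local pseudorandom generators to hardness of learning. In: COLT (2021)
\bibitem{ek} Emamjomeh-Zadeh, E., Kempe, D.: A general framework for robust interactive learning. In: NIPS (2017)
\bibitem{goldreich} Goldreich, O.: Candidate one-way functions based on expander graphs. ECCC TR00-090 (2000)
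\bibitem{ks} Klivans, A.R., Servedio, R.A.: Learning DNF in time $2^{\tilde O(n^{1/3})}$. Journal of Computer and System Sciences \textbf{68} (2004)
\bibitem{ksh} Klivans, A.R., Sherstov, A.A.: Cryptographic hardness for learning intersections of halfspaces. Journal of Computer and System Sciences \textbf{75} (2009)
\bibitem{lr} Lelkes, \'A.D., Reyzin, L.: Interactive clustering of linear classes and cryptographic lower bounds. In: ALT (2015)
\bibitem{littlestone} Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning \textbf{2} (1988)
\bibitem{lupanov} Lupanov, O.B.: On rectifier and switching-and-rectifier schemes. Doklady Akademii Nauk SSSR \textbf{111} (1956)
\bibitem{mt} Maass, W., Tur\'an, G.: How fast can a threshold gate learn? In: Computational Learning Theory and Natural Learning Systems, vol.~1. MIT Press (1994)
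\bibitem{mw} Maass, W., Warmuth, M.K.: Efficient learning with virtual threshold gates. Information and Computation \textbf{141} (1998)
\bibitem{regev} Regev, O.: On lattices, learning with errors, random linear codes, and cryptography. Journal of the ACM \textbf{56} (2009)
\bibitem{shiebler} Shiebler, D.: Flattening multiparameter hierarchical clustering functors. arXiv:2104.14734 (2021)
\bibitem{vadhan} Vadhan, S.: On learning vs.\ refutation. In: COLT (2017)
\end{thebibliography}

\end{document}
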